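# Design Adaptive Regression Estimation When the Design Depends on Past Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerre (2000) showed that the integrated squared error of a nearest neighbor estimate, weighted by a random local rate, has bounded expectation for every exogenous design. We remove exogeneity, so that each covariate may depend in any way on the earlier responses. The errors need only be centered, uncorrelated and of bounded variance given the covariates seen so far. For a new local average, the in-sample error and the prediction error, weighted by the same rate, remain bounded by a universal constant in every separable metric space. No logarithm and no dimension appear, whereas the risk of the original estimate can be of order $n$. We also find the exact worst-case order for other integrating measures, and we prove almost sure convergence under the minimal recurrence condition.

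*AMS subject classifications:* 62G08, 62G20, 62L12.

*Key words and phrases:* adaptively collected data, design adaptation, nearest neighbors, nonasymptotic bounds, random rates.

## 1. INTRODUCTION

Suppose that pairs $(X_t,Y_t)$ are observed one after the other, with

$$Y_t=m(X_t)+\varepsilon_t. \tag{1.1}$$

The responses are real and the covariates lie in a separable metric space $(\mathscr X,d)$. The errors have variance at most $\sigma^2$, and $m$ belongs to the class $C(L)$ of $L$-Lipschitz functions, where $L,\sigma>0$. Let $H_k(x)$ be the distance from $x$ to its $k$th nearest neighbor among $X_1,\dots,X_n$. Guerre (2000) introduced the random rate

$$\hat R_n(x)=\max_{1\le k\le n}\min\Big(\frac1{LH_k(x)},\frac{k^{1/2}}\sigma\Big) \tag{1.2}$$

and the nearest neighbor estimate $\hat m_n(x)$ whose number of neighbors $K_n(x)$ attains this maximum. His Theorem 1 gives

$$\mathbb E\int \hat R_n(x)^2\,(\hat m_n(x)-m(x))^2\,\mu(dx)\le2 \tag{1.3}$$

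for every probability measure $\mu$ determined by the design. When the law of the design is unknown, he proposes the empirical measure, and also the time-average risk of Kulkarni and Posner (1995).

The design in (1.3) is arbitrary but must be exogenous: the errors are centered and uncorrelated given *all* the covariates, including future ones. This excludes autoregressions, controlled systems and sequential experiments, in which $X_{t+1}$ carries information on $\varepsilon_t$.

Later work on local rates, such as Gaïffas (2009) and Kpotufe and Garg (2013), mostly concerns independent observations. Yakowitz (1993) and Guerre (2004) treat recurrent Markov series. The closest result under general feedback is that of Delattre and Gaïffas (2011). They estimate $m$ at one fixed point of a Euclidean space, with sub-Gaussian martingale errors and unknown smoothness, at a random rate which contains a logarithm. For finitely many sites, Shin, Ramdas and Rinaldo (2021) bound the risk of sample means normalized by a logarithmically discounted sample size. At a fixed site some such loss is unavoidable; see Farrell (1964), Kirichenko and Grünwald (2020), and Duchi and Haque (2024). Bhattacharjee, So and Dasgupta (2025) show that the $k$-NN rule can fail under adaptive sampling, and they recover consistency by restricting the design. Finally, Kuzborskij and Cesa-Bianchi (2020) and Liautaud, Gaillard and Wintenberger (2024) obtain locally adaptive regret bounds for arbitrary sequences. These concern unweighted cumulative losses and depend on the dimension.

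We show that, for the empirical measure and for the time average, feedback costs only a constant factor. The weight remains exactly (1.2), only second moments are used, and the constant is the same in every space. We know of no earlier bound of this kind.

A simple case explains why this is plausible. Let the design visit finitely many distant sites. Suppose that site $z$ receives $N(z)$ observations, whose errors add up to $S(z)$. The weighted squared error of the sample mean at $z$ is $S(z)^2/(\sigma^2N(z))$, and optional stopping can make its expectation large. The empirical measure multiplies it by $N(z)/n$, which cancels the random denominator. For martingale errors,

$$\mathbb E\sum_z\frac{N(z)}n\,\frac{S(z)^2}{\sigma^2N(z)}=\frac1{n\sigma^2}\sum_z\mathbb E\,S(z)^2\le1 .$$

In a metric space no sites are given, and neighborhoods formed after the fact may have been arranged to collect errors of one sign. We therefore form groups as the data arrive, before the final scale is known. Each group must be large relative to the number of points that use it, while the total size of the groups, over all scales, must remain of order $n$. The main work is to meet both requirements without any bound on the overlap of balls.

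Section 2 defines the model and the estimate and proves the main theorem. Section 3 treats consistency. Section 4 gives examples, shows that $\hat m_n$ fails under feedback, and provides lower bounds. Section 5 concludes, and the remaining proofs are in two appendixes.

## 2. NONASYMPTOTIC BOUNDS FOR WEIGHTED MEAN SQUARED ERRORS

Let $\mathscr F_t$ be the $\sigma$-field generated by $X_1,\dots,X_t$. We denote by $\mathscr S_n(L,\sigma)$ the family of distributions for which (1.1) holds with $m\in C(L)$ and, for all $t\le n$ and $s<t$,

$$\mathbb E[\varepsilon_t\mid\mathscr F_t]=0,\qquad \mathbb E[\varepsilon_t^2\mid\mathscr F_t]\le\sigma^2,\qquad \mathbb E[\varepsilon_s\varepsilon_t\mid\mathscr F_t]=0. \tag{2.1}$$

Guerre's family $\mathscr C_n(L,\sigma)$ is defined by the same conditions with $\mathscr F_n$ in place of $\mathscr F_t$. Hence $\mathscr C_n(L,\sigma)\subset\mathscr S_n(L,\sigma)$. The larger family also contains all martingale models, in which $\varepsilon_t$ has mean zero and variance at most $\sigma^2$ given $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$.

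Write $B(x,h)$ for the closed ball and $N_t(x,h)$ for the number of $i\le t$ with $X_i\in B(x,h)$. By Lemma 2 of Guerre (2000),

$$\hat R_t(x)=\frac1{Lb_t(x)},\qquad b_t(x)=\min\{h>0:\ L^2h^2N_t(x,h)\ge\sigma^2\}.$$

For $j\in\mathbb Z$ put

$$h_j=2^{-j}\sigma/L,\qquad k_j=\lceil4^j/2\rceil,\qquad w_j=4^j/k_j\le2 .$$

The *level* of $x$ at time $t\ge1$ is

$$J_t(x)=\max\{j:\ N_t(x,h_j)\ge4^j\},$$

and $J_0(x)=-\infty$. It is nondecreasing in $t$. For $j=J_t(x)$ we have

$$h_j/2<b_t(x)\le h_j,\qquad 2^j\le\sigma\hat R_t(x)<2^{j+1}. \tag{2.2}$$

**Definition 1.** For each $j\in\mathbb Z$, make the following constructions.

1. The time $s$ is an *anchor* of level $j$ if $N_s(X_s,2h_j)\ge k_j$ and if $d(X_s,X_r)>6h_j$ for every anchor $r<s$ of level $j$. Let $a_j(x)$ be the earliest anchor $s$ of level $j$ with $d(x,X_s)\le7h_j$, or $+\infty$ if there is none.

2. An index $i$, which may precede $s$, is a *client* of the anchor $(j,s)$ if $a_j(X_i)=s$ and $J_{i-1}(X_i)\le j$. The *quota* of this anchor at time $t\ge s$ is
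$$Q_t(j,s)=k_j+\#\{i\le t:\ i\text{ is a client of }(j,s)\}.$$

3. The *sample* $I_t(j,s)$ of the anchor is a set of indices, of size $M_t(j,s)$. It is empty for $t<s$. A time $t\ge s$ is added to it if and only if
$$d(X_t,X_s)\le8h_j\quad\text{and}\quad M_{t-1}(j,s)<Q_t(j,s).$$

The estimate of $m(x)$ is

$$\tilde m_n(x)=\frac1{M_n(j,s)}\sum_{t\in I_n(j,s)}Y_t,\qquad j=J_n(x),\quad s=a_j(x).$$

Lemma 1 below shows that $\tilde m_n$ is well defined. Like $\hat m_n$, it requires only the ratio $L/\sigma$. Whether $t$ joins a sample is decided from $X_1,\dots,X_t$, and the decision is never revised.

Opening balls online and feeding them with later observations is a known device; see Hazan and Megiddo (2007), Kpotufe and Orabona (2013), and Slivkins (2014). Here the occupancy condition in step 1 and the quota in step 2 take the place of a dimension assumption.

Denote the weighted error by

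$$\xi_n(x)=\hat R_n(x)\,|\tilde m_n(x)-m(x)|.$$

For a probability measure $\mu$, let

$$\rho_\mu(x)=\frac{n\,\mu\big(B(x,28b_n(x))\big)}{\sigma^2\hat R_n(x)^2}.$$

Since $\sigma^2\hat R_n(x)^2$ is the effective number of neighbors of $x$, the function $\rho_\mu$ acts as a local density of $\mu$ with respect to the design.

**THEOREM 1.** *Let $n\ge2$ and $C_0=2000$. In every separable metric space, and for every $\mathbb P\in\mathscr S_n(L,\sigma)$,*

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\xi_n(X_i)^2\Big]\le C_0, \tag{2.3}$$

$$\mathbb E\Big[\frac1n\sum_{t=2}^n\xi_{t-1}(X_t)^2\Big]\le C_0. \tag{2.4}$$

*For every random probability measure $\mu$, which may depend on all the data,*

$$\mathbb E\int\frac{\xi_n^2}{\max(1,\rho_\mu)}\,d\mu\le C_0, \tag{2.5}$$

$$\mathbb E\int\xi_n^2\,d\mu\le\begin{cases}C_0+16\log_2n&\text{if }\mu\text{ is nonrandom},\\ C_0+44n&\text{in general}.\end{cases} \tag{2.6}$$

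*If moreover $\mathbb P\in\mathscr C_n(L,\sigma)$ and $\mu$ is $\mathscr F_n$-measurable, then*

$$\mathbb E\Big[\int\xi_n^2\,d\mu\ \Big|\ \mathscr F_n\Big]\le C_0. \tag{2.7}$$

The main assertions are (2.3) and (2.4). By (2.7), the same estimate retains Guerre's theorem for exogenous designs, apart from the value of the constant. Proposition 3 will show that no estimate improves the orders in (2.6).

For the rest of this section we replace $d$ by $Ld/\sigma$ and $Y_t$ by $Y_t/\sigma$. This leaves $\xi_n$ and $\rho_\mu$ unchanged and gives $L=\sigma=1$. The first three lemmas are deterministic. They use the following consequences of Definition 1.

**(F1)** If $N_u(X_u,2h_j)\ge k_j$, then $a_j(x)\le u$ for all $x\in B(X_u,h_j)$. Indeed, either $u$ is an anchor of level $j$, or $X_u$ is within $6h_j$ of an earlier one.

**(F2)** Let $q\le Q_s(j,s)$. If at least $q$ times $t\in[s,n]$ satisfy $d(X_t,X_s)\le8h_j$, then $M_n(j,s)\ge q$. Indeed, quotas do not decrease, so such a time is refused only when the sample already has at least $q$ elements.

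**(F3)** We have $M_t(j,s)\le Q_t(j,s)$, and every client $t\ge s$ joins the sample. The inequality follows by induction on $t$. The time $s$ always joins, and a client $t>s$ lies within $7h_j$ of the anchor and raises the quota by one.

**Lemma 1.** *Let $j\le J_n(x)$ and $s=a_j(x)$. Then $s\le n$, and at least $k_j$ times $t\in[s,n]$ satisfy $d(x,X_t)\le h_j$. Moreover $M_n(j,s)\ge k_j$, and $d(x,X_t)\le15h_j$ for all $t\in I_n(j,s)$.*

*Proof of Lemma 1.* By time $n$, the ball $B(x,h_j)$ has been visited at least $\lceil4^j\rceil\ge2k_j-1$ times. Let $u$ be the time of the $k_j$th visit. Then $N_u(X_u,2h_j)\ge k_j$, so $s\le u$ by (F1). At least $k_j$ visits occur during $[u,n]$. They are within $8h_j$ of $X_s$, and (F2) gives $M_n(j,s)\ge k_j$. The last assertion is the triangle inequality. ∎

The next lemma compares the number of design points that use a sample with the size of that sample.

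**Lemma 2.** *For every anchor $(j,s)$ with $s\le n$,*

$$\#\{i\le n:\ J_n(X_i)=j,\ a_j(X_i)=s\}\le2M_n(j,s).$$

*Proof of Lemma 2.* All the indices counted are clients, because $J_{i-1}(X_i)\le J_n(X_i)$. Those with $i\ge s$ belong to the sample by (F3). Let $O$ be the set of the others. Then $|O|\le Q_s(j,s)$, and it remains to show that $|O|\le M_n(j,s)$.

Consider the pairs $(i,t)$ with $i\in O$, $t\in[s,n]$ and $d(X_i,X_t)\le h_j$. By Lemma 1, each $i\in O$ occurs in at least $k_j$ pairs. Each $t$ occurs in fewer than $k_j$ pairs. Otherwise the largest $i$ paired with $t$ would satisfy $N_i(X_i,2h_j)\ge k_j$, and (F1) would give $a_j(X_i)\le i<s$.

Hence at least $|O|$ distinct times $t$ occur in these pairs. All of them satisfy $d(X_t,X_s)\le8h_j$, and (F2) concludes. ∎

Let $\mathscr A_n$ be the set of all anchors $(j,s)$ with $j\in\mathbb Z$ and $s\le n$.

**Lemma 3.** *For every design,*

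$$\sum_{(j,s)\in\mathscr A_n}4^j\le\frac{8n}3,\qquad\sum_{(j,s)\in\mathscr A_n}w_jM_n(j,s)\le16n .$$

*Proof of Lemma 3.* Associate with each anchor the set $G(j,s)=\{i\le s:\ d(X_i,X_s)\le2h_j\}$, which has at least $4^j/2$ elements. Sets of the same level are disjoint. If $l<j$, then $G(j,s)$ meets at most one set of level $l$. Otherwise two anchors of level $l$ would be at distance at most $4h_l+4h_j\le6h_l$.

Give a unit mass to each index $i\le n$, and fix $j_0\in\mathbb Z$. There are finitely many anchors of level at least $j_0$. Go through them by increasing level, and let $(j,s)$ remove a mass $\frac38 4^j$ from $G(j,s)$, fractions being allowed. This is always possible, because the mass removed earlier from $G(j,s)$ is at most

$$\tfrac38\sum_{l<j}4^l=\tfrac18\,4^j .$$

The total mass removed is at most $n$. Letting $j_0\to-\infty$ proves the first inequality.

For the second, (F3) allows us to replace $M_n$ by $Q_n$. Call a client $i\le n$ of $(j,s)$ *early* if $J_{i-1}(X_i)\le j-5$. The clients of one anchor are within $14h_j\le h_{j-4}$ of each other. The last early client $i$ satisfies

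$$N_{i-1}(X_i,h_{j-4})<4^{j-4}\le k_j .$$

Thus an anchor has at most $k_j$ early clients. A given index $i$ can be a client without being early only at the five levels $J_{i-1}(X_i),\dots,J_{i-1}(X_i)+4$, and for at most one anchor at each level. Therefore

$$\sum_{\mathscr A_n}w_jQ_n(j,s)\le2\sum_{\mathscr A_n}4^j+2\cdot5n\le16n.\qquad∎$$

We now turn to the errors. The recursion in the next proof is a scalar form of the one used for least squares by Lai and Wei (1982). Inequality (2.9) is a second-moment analog of the stability bound of Delattre and Gaïffas (2011).

**Lemma 4.** *Assume (2.1) with $\sigma=1$. Let $k\ge1$ be an integer and let $\delta_t\in\{0,1\}$ be $\mathscr F_t$-measurable. Put*

$$M_t=\sum_{u\le t}\delta_u,\qquad S_t=\sum_{u\le t}\delta_u\varepsilon_u,\qquad D_t=\max(M_t,k),\qquad Z_t=S_t/D_t .$$

*Then*

$$\mathbb E[D_nZ_n^2]+\frac12\,\mathbb E\sum_{t=1}^n\delta_t\,\mathbb 1(M_{t-1}\ge k)\,Z_{t-1}^2\le\frac{\mathbb E M_n}k, \tag{2.8}$$

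$$\mathbb E Z_n^2\le\frac2k\,\mathbb P(M_n>0). \tag{2.9}$$

*Proof of Lemma 4.* For $r=1,2$,

$$\frac{S_t^2}{D_t^r}-\frac{S_{t-1}^2}{D_{t-1}^r}+S_{t-1}^2\Big(\frac1{D_{t-1}^r}-\frac1{D_t^r}\Big)=\frac{\delta_t\varepsilon_t^2}{D_t^r}+2\sum_{u<t}\frac{\delta_u\delta_t}{D_t^r}\,\varepsilon_u\varepsilon_t .$$

The coefficients on the right are bounded and $\mathscr F_t$-measurable. By (2.1), the cross terms have mean zero. Summing over $t$ gives

$$\mathbb E\frac{S_n^2}{D_n^r}+\mathbb E\sum_{t\le n}S_{t-1}^2\Big(\frac1{D_{t-1}^r}-\frac1{D_t^r}\Big)\le\mathbb E\sum_{t\le n}\frac{\delta_t}{D_t^r},$$

and every term on the left is nonnegative.

Take $r=1$. If $\delta_t=1$ and $M_{t-1}\ge k$, then $D_t=D_{t-1}+1$, so the $t$th term of the left-hand sum is at least $Z_{t-1}^2/2$. The right-hand sum is at most $M_n/k$. This proves (2.8).

For $r=2$, the right-hand sum vanishes when $M_n=0$. It is always at most $k\cdot k^{-2}+\sum_{l>k}l^{-2}\le2/k$. This proves (2.9). ∎

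*Proof of Theorem 1.* For each nonrandom pair $(j,s)\in\mathbb Z\times\{1,\dots,n\}$, let $\delta_t(j,s)$ indicate that $(j,s)$ is an anchor and that $t$ joins its sample. This variable is $\mathscr F_t$-measurable. Let $Z_t(j,s)$ be the corresponding process of Lemma 4, with $k=k_j$. It vanishes, as does $M_t(j,s)$, when $(j,s)$ is not an anchor.

By Lemma 1 and the Lipschitz condition,

$$|\tilde m_n(x)-m(x)|\le15h_j+|Z_n(j,s)|,\qquad j=J_n(x),\ s=a_j(x). \tag{2.10}$$

Together with (2.2), this gives

$$\xi_n(x)\le30+\eta_n(x),\qquad\text{where }\eta_n(x)=2^{j+1}|Z_n(j,s)|.$$

We have $(30+\sqrt{171})^2<C_0$. By Minkowski's inequality, it is enough to prove (2.3), (2.4), (2.5) and (2.7) with $\eta$ in place of $\xi$ and $171$ in place of $C_0$.

*Inequality (2.3).* Apply Lemma 2, then (2.8), then Lemma 3:

$$\mathbb E\sum_{i\le n}\eta_n(X_i)^2\le8\sum_{j,s}4^j\,\mathbb E\big[M_n(j,s)Z_n(j,s)^2\big]\le8\,\mathbb E\sum_{j,s}w_jM_n(j,s)\le128n .$$

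*Inequality (2.4).* Let $t\ge2$, $j=J_{t-1}(X_t)$ and $s=a_j(X_t)$. Lemma 1 at time $t-1$ gives $s<t$ and $M_{t-1}(j,s)\ge k_j$. Also, $t$ is a client of $(j,s)$, so $\delta_t(j,s)=1$ by (F3). For each fixed $j$, (2.8) therefore yields

$$\mathbb E\sum_{t=2}^n\mathbb 1\big(J_{t-1}(X_t)=j\big)\,Z_{t-1}\big(j,a_j(X_t)\big)^2\le\frac2{k_j}\,\mathbb E\sum_sM_n(j,s). \tag{2.11}$$

Multiply by $4^{j+1}$ and sum over $j$. Lemma 3 gives $\mathbb E\sum_t\eta_{t-1}(X_t)^2\le128n$.

*Inequality (2.5).* The sets $A(j,s)=\{x:\ J_n(x)=j,\ a_j(x)=s\}$ partition $\mathscr X$. If $x\in A(j,s)$, then $A(j,s)\subset B(x,14h_j)\subset B(x,28b_n(x))$. Hence $\rho_\mu(x)\ge n\mu(A(j,s))/4^{j+1}$, and for every $\mu$

$$\int\frac{\eta_n^2}{\max(1,\rho_\mu)}\,d\mu\le\frac1n\sum_{j,s}16^{j+1}Z_n(j,s)^2 .$$

By (2.9) and Lemma 3, the expectation of the right side is at most

$$\frac{32}n\,\mathbb E\sum_{\mathscr A_n}w_j4^j\le\frac{512}3<171 .$$

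*Inequality (2.7).* The sample used at $x$ is $\mathscr F_n$-measurable and has at least $k_j$ elements. Under $\mathscr C_n(1,1)$, it follows that $\mathbb E[\eta_n(x)^2\mid\mathscr F_n]\le4^{j+1}/k_j\le8$. Now integrate with respect to $\mu$.

*Inequality (2.6).* We use $\xi_n^2\le1800+2\eta_n^2$. For fixed $x$ and $j$, the indicators

$$\delta_t^{x,j}=\sum_{s\le t}\mathbb 1(a_j(x)=s)\,\delta_t(j,s) \tag{2.12}$$

are $\mathscr F_t$-measurable. Apply (2.9) to them. Since $4^{J_n(x)}\le n$,

$$\mathbb E\,\eta_n(x)^2\le8\sum_{j:\,4^j\le n}w_j\le8\big(\tfrac43+\log_2n\big).$$

Integration with respect to a nonrandom $\mu$ gives the first bound. For the second, $\eta_n(x)^2\le\sum_{j,s}4^{j+1}Z_n(j,s)^2$ for all $x$. By (2.9) and Lemma 3, this sum has expectation at most $8\,\mathbb E\sum_{\mathscr A_n}4^j\le22n$. ∎

Inequality (2.5) shows that a fixed measure also escapes the logarithm wherever the design has covered it adequately. For Lebesgue measure on $[0,1]$, in the original units, $\rho_\mu(x)\le56n/(L\sigma^2\hat R_n(x)^3)$. This is bounded wherever $\hat R_n(x)$ reaches the usual order $(n/(L\sigma^2))^{1/3}$.

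## 3. STRONGLY CONSISTENT ESTIMATION

Fix $x\in\mathscr X$, and let $\Omega_x$ be the event that some subsequence of $\{X_t\}$ converges to $x$. Put $\mathscr S(L,\sigma)=\bigcap_n\mathscr S_n(L,\sigma)$ and $\mathscr C(L,\sigma)=\bigcap_n\mathscr C_n(L,\sigma)$.

Let $\mathscr P_X$ be a family of design laws. Theorem 2 of Guerre (2000) considers the members of $\mathscr C(L,\sigma)$ whose design law is in $\mathscr P_X$. It states that some estimate of $m(x)$ converges in probability under all of them if and only if $\Omega_x$ has probability one under every law in $\mathscr P_X$. The same condition suffices under feedback, and it gives almost sure convergence.

**THEOREM 2.** *For every $\mathbb P\in\mathscr S(L,\sigma)$, $\tilde m_n(x)\to m(x)$ almost surely on $\Omega_x$. Consequently, if $\mathscr P$ is the set of $\mathbb P\in\mathscr S(L,\sigma)$ with design law in $\mathscr P_X$, the following statements are equivalent.*

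1. *$\mathbb P(\Omega_x)=1$ for all $\mathbb P\in\mathscr P$.*
2. *$\tilde m_n(x)\to m(x)$ almost surely for all $\mathbb P\in\mathscr P$.*
3. *Some estimate converges to $m(x)$ in probability for all $\mathbb P\in\mathscr P$.*

*Proof of Theorem 2.* See Appendix A.

## 4. EXAMPLES OF DESIGNS AND LOWER BOUNDS

Throughout this section $L=\sigma=1$. The three propositions are proved in Appendix B.

### 4.1. Autoregressions and Bounded Designs

Taking $X_t=(Y_{t-1},\dots,Y_{t-D})$ with martingale errors gives a nonparametric autoregression. Inequalities (2.3) and (2.4) hold with the same constant for every order $D$, whether the series is stationary, null recurrent or explosive. The covariate may also include controls chosen from the past.

When the design is bounded, a deterministic rate follows.

**Proposition 1.** *Let $\mathscr X=[0,1]^D$ with the supremum distance. There is a constant $C$, independent of $D$ and $n$, such that for all $\mathbb P\in\mathscr S_n(1,1)$*

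$$\mathbb E\Big[\frac1n\sum_{t=2}^n\big(\tilde m_{t-1}(X_t)-m(X_t)\big)^2\Big]\le Cn^{-2/(D+2)} .$$

This is the classical optimal rate for independent uniform designs (Stone, 1982). Time-average bounds of this type for exogenous designs go back to Kulkarni and Posner (1995).

### 4.2. A Design Which Sorts the Errors

Theorem 1 is false for $\hat m_n$, even on the real line with independent bounded errors. The observation that an adaptive design can turn noise into a spurious pattern for nearest neighbors is due to Bhattacharjee, So and Dasgupta (2025). We quantify it for the loss in (1.3).

**Proposition 2.** *Let $\mathscr X=[0,1]$ and $m=0$, let the errors be independent symmetric signs, and let $n$ be a multiple of $3$. There is a design in which each $X_t$ is a function of $Y_1,\dots,Y_{t-1}$ and*

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\hat R_n(X_i)^2\big(\hat m_n(X_i)-m(X_i)\big)^2\Big]\ge\frac n{144}.$$

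### 4.3. Other Integrating Measures

For exogenous designs, one constant serves for all measures $\mu$. Under feedback no estimate has this property.

**Proposition 3.** *Let $n\ge8$ and let $T_n(\cdot)$ be any estimate.*

*(i) If $\mathscr X=[0,1]$, then*

$$\sup_{\mathbb P\in\mathscr S_n(1,1)}\mathbb E\big[\hat R_n(0)^2(T_n(0)-m(0))^2\big]\ge\frac{\lfloor\log_8n\rfloor}{24}.$$

*(ii) If $\mathscr X=\mathbb R$ and $\mu$ is the unit mass at $-X_n$, then*

$$\sup_{\mathbb P\in\mathscr S_n(1,1)}\mathbb E\int\hat R_n^2\,(T_n-m)^2\,d\mu\ge\frac{n-1}4 .$$

Thus, in the model (2.1), the weighted risk can be kept bounded for the empirical measure. Its optimal worst-case order is $\log n$ over nonrandom measures and $n$ over measures that depend on the design. The single estimate $\tilde m_n$ achieves all three.

## 5. CONCLUSION AND OPEN QUESTIONS

The rate $\hat R_n$ was derived by conditioning on the whole design. We have shown that it still governs the in-sample and prediction errors when such conditioning is no longer valid. The proof of Theorem 1 uses only inner products of the errors, so it also applies to responses in a separable Hilbert space. Hölder functions of exponent $\beta\le1$ are covered by replacing $d$ with $d^\beta$.

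Two limitations remain. The constant $C_0$ is much larger than the constant $2$ of the exogenous case, and we do not know its best value. The estimate also needs $L/\sigma$. Running it with a wrong ratio multiplies the bounds (2.3) and (2.4) by a factor that depends on the error in that ratio, and we have not studied a data-driven choice.

## APPENDIX A

*Proof of Theorem 2.* Take $L=\sigma=1$ and fix $j\ge1$. Let $\delta_t=\delta_t^{x,j}$ be as in (2.12), and put $M_t=\sum_{u\le t}\delta_u$. Define

$$e_l=\sum_{t\ge1}\delta_t\,\mathbb 1(M_t=l)\,\varepsilon_t .$$

This is the $l$th error to enter the sample, or zero if there is none.

The events $\{\delta_t=1,\ M_t=l\}$ belong to $\mathscr F_t$ and are disjoint as $t$ varies. Hence $\mathbb Ee_l^2\le1$. For $l<l'$, the product $e_le_{l'}$ is a sum of terms $\mathbb 1_F\,\varepsilon_s\varepsilon_t$ with $s<t$ and $F\in\mathscr F_t$, at most one of which is nonzero. By (2.1) and dominated convergence, $\mathbb E[e_le_{l'}]=0$.

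The Rademacher–Menshov inequality states that orthogonal variables with second moments at most one satisfy

$$\mathbb E\max_{l\le2^q}(e_1+\dots+e_l)^2\le(q+1)^2\,2^q .$$

Let $V_j=\sup_{l\ge k_j}|e_1+\dots+e_l|/l$, and recall that $k_j=2^{2j-1}$. Splitting the range of $l$ into the blocks $[2^{q-1},2^q]$ gives

$$\mathbb EV_j^2\le4\sum_{q\ge2j}(q+1)^2\,2^{-q}.$$

The right side is summable in $j$, so $V_j\to0$ almost surely.

On $\Omega_x$, every ball of positive radius around $x$ is visited infinitely often, and therefore $J_n(x)\to\infty$. When $j=J_n(x)\ge1$, Lemma 1 and (2.10) give

$$|\tilde m_n(x)-m(x)|\le15h_j+V_j .$$

This proves the first assertion, and hence that Statement 1 implies Statement 2. Statement 2 implies Statement 3. Since $\mathscr C(L,\sigma)\subset\mathscr S(L,\sigma)$, Statement 3 implies Statement 1 by the theorem of Guerre recalled in Section 3. ∎

## APPENDIX B

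*Proof of Proposition 1.* The diameter of $\mathscr X$ is one, so $J_{t-1}(X_t)\ge0$ for $t\ge2$. Let $l$ be the largest integer with $2^{l(D+2)}\le n$. By (2.2) and (2.4), the times with $J_{t-1}(X_t)\ge l$ contribute at most $4^{-l}C_0n\le4C_0n^{D/(D+2)}$ to the expected sum of squared errors.

Now fix $0\le j<l$. A cube of side $h_{j+1}$ contains $X_i$ for at most $4^{j+1}$ indices $i$ with $J_{i-1}(X_i)\le j$, because the last of them satisfies $N_{i-1}(X_i,h_{j+1})<4^{j+1}$. So there are at most $\nu_j=2^{(j+1)(D+2)}$ such indices in all. There are also at most $2^{jD}$ anchors of level $j$. By (F3),

$$\sum_sM_n(j,s)\le k_j2^{jD}+\nu_j .$$

By (2.10) and (2.11), the times with $J_{t-1}(X_t)=j$ contribute at most

$$450\cdot4^{-j}\nu_j+4\big(2^{jD}+\nu_j/k_j\big)\le1836\cdot2^{(j+1)D}.$$

The sum of these bounds over $0\le j<l$ is at most $3672\cdot2^{lD}\le3672\,n^{D/(D+2)}$. Divide by $n$. ∎

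*Proof of Proposition 2.* Write $n=3k$ and take $X_1=\dots=X_k=0$. Choose the other $2k$ points by bisection, starting from the open interval with endpoints $(2k)^{-1/2}$ and $(2k-1)^{-1/2}$. At each step $X_t$ is the midpoint of the current interval. Keep the right half if $Y_t=1$, and the left half otherwise. These $2k$ points are distinct, and those with response $1$ lie to the left of those with response $-1$.

For $l<2k$, the criterion $\max(H_l(0)^2,1/l)$ is at least $1/(2k-1)$. For $l\ge2k$ it equals $H_l(0)^2$, which is smaller than $1/(2k-1)$ and strictly increasing in $l$. Hence $K_n(0)=2k$ and $\hat R_n(0)^2\ge k$.

Consider the event that $\varepsilon_1+\dots+\varepsilon_k\ge0$ and that at least $k$ of the last $2k$ errors equal $1$. It has probability at least $1/4$, and on it $\hat m_n(0)\ge1/2$. One third of the design points are at $0$. The risk is therefore at least $\frac13\cdot k\cdot\frac14\cdot\frac14=n/144$. ∎

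*Proof of Proposition 3.* (i) Let $q=\lfloor\log_8n\rfloor$, and put $n_j=q4^j<n$ for $1\le j\le q$. Let $\mathbb P_{j,\pm}$ be the noiseless model with $m(x)=\pm2^{-j}(1-x)$, in which $X_t=0$ for $t\le n_j$ and $X_t=1$ afterwards. It produces a single data set, for which $\hat R_n(0)^2\ge n_j$.

Let $u_j\in\mathbb R^n$ be the unit vector whose first $n_j$ coordinates equal $n_j^{-1/2}$, and put

$$\Gamma=\frac16\sum_{j=1}^qu_ju_j^\top .$$

The Gram matrix of the $u_j$ has entries $2^{-|i-j|}$, so its row sums are at most $3$. Thus $\frac12I-\Gamma$ is nonnegative definite.

Define a law $\mathbb P_0$ with $m=0$ as follows. Each of the $2q$ data sets above occurs with probability $1/(12q)$. With the remaining probability $5/6$, all the $X_t$ equal $0$ and the response vector is centered Gaussian with covariance $\frac65(\frac12I-\Gamma)$. Under $\mathbb P_0$, the error vector satisfies

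$$\mathbb E\varepsilon=0,\qquad\mathbb E[\varepsilon\varepsilon^\top]=\Gamma+\big(\tfrac12I-\Gamma\big)=\tfrac12I .$$

Moreover, $\varepsilon_t$ vanishes outside $\{X_1=\dots=X_t=0\}$, which is an atom of $\mathscr F_t$ of probability at least $5/6$. The three conditions (2.1) follow, so $\mathbb P_0\in\mathscr S_n(1,1)$.

Suppose that $|T_n(0)|\le2^{-j-1}$ on the data set of some $\mathbb P_{j,\pm}$. Then the risk under that law is at least $n_j4^{-j-1}=q/4$. Otherwise the weighted loss under $\mathbb P_0$ is at least $q/4$ on each of the $2q$ data sets, and the risk under $\mathbb P_0$ is at least $q/24$.

(ii) Let $\theta=\sqrt{n-1}$. For $1\le i<n$, let $\mathbb P_{i,\pm}$ be the noiseless model with

$$X_t=tn\quad(t<n),\qquad X_n=-in,\qquad m(x)=\pm(\theta-|x-in|)_+ .$$

Then $Y_i=\pm\theta$ and the other responses are zero. The measure $\mu$ is the unit mass at $X_i$, and $\hat R_n(X_i)\ge1$.

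Let $\mathbb P_0$ have $m=0$ and choose uniformly among these $2(n-1)$ data sets. Under $\mathbb P_0$, the $\sigma$-field $\mathscr F_{n-1}$ is trivial, the errors $\varepsilon_1,\dots,\varepsilon_{n-1}$ are centered and orthonormal, and $\varepsilon_n=0$. Hence $\mathbb P_0\in\mathscr S_n(1,1)$.

If $|T_n(X_i)|\le\theta/2$ on the data set of some $\mathbb P_{i,\pm}$, the risk under that law is at least $\theta^2/4$. Otherwise the risk under $\mathbb P_0$ is at least $\theta^2/4$. ∎

## REFERENCES

1. R. Bhattacharjee, G. So, and S. Dasgupta, Consistency of the $k_n$-nearest neighbor rule under adaptive sampling, *Adv. Neural Inform. Process. Syst.* **38** (2025).
2. S. Delattre and S. Gaïffas, Nonparametric regression with martingale increment errors, *Stochastic Process. Appl.* **121** (2011), 2899–2924.
3. J. C. Duchi and S. Haque, An information-theoretic lower bound in time-uniform estimation, arXiv:2402.08794, 2024.
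4. R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Statist.* **35** (1964), 36–72.
5. S. Gaïffas, Uniform estimation of a signal based on inhomogeneous data, *Statist. Sinica* **19** (2009), 427–447.
6. E. Guerre, Design adaptive nearest neighbor regression estimation, *J. Multivariate Anal.* **75** (2000), 219–244.
7. E. Guerre, Design-adaptive pointwise nonparametric regression estimation for recurrent Markov time series, working paper, 2004.
8. E. Hazan and N. Megiddo, Online learning with prior knowledge, *in* "Proceedings of the 20th Conference on Learning Theory," 2007.
9. A. Kirichenko and P. Grünwald, Minimax rates without the fixed sample size assumption, arXiv:2006.11170, 2020.
10. S. Kpotufe and V. K. Garg, Adaptivity to local smoothness and dimension in kernel regression, *Adv. Neural Inform. Process. Syst.* **26** (2013).
11. S. Kpotufe and F. Orabona, Regression-tree tuning in a streaming setting, *Adv. Neural Inform. Process. Syst.* **26** (2013).
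12. S. R. Kulkarni and S. E. Posner, Rates of convergence of nearest neighbor estimation under arbitrary sampling, *IEEE Trans. Inform. Theory* **41** (1995), 1028–1039.
13. I. Kuzborskij and N. Cesa-Bianchi, Locally-adaptive nonparametric online learning, arXiv:2002.01882, 2020.
14. T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* **10** (1982), 154–166.
15. P. Liautaud, P. Gaillard, and O. Wintenberger, Minimax-optimal and locally-adaptive online nonparametric regression, arXiv:2410.03363, 2024.
16. J. Shin, A. Ramdas, and A. Rinaldo, On the bias, risk and consistency of sample means in multi-armed bandits, *SIAM J. Math. Data Sci.* **3** (2021); arXiv:1902.00746.
17. A. Slivkins, Contextual bandits with similarity information, *J. Mach. Learn. Res.* **15** (2014), 2533–2568.
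18. C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* **10** (1982), 1040–1053.
19. S. Yakowitz, Nearest neighbor regression estimation for null-recurrent Markov time series, *Stochastic Process. Appl.* **48** (1993), 311–318.
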